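# Epidemic Population Games Without Feedback: Constant Rewards And Heterogeneous Perturbed Best Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing designs for epidemic population games reach the best affordable endemic equilibrium by continually adjusting rewards to the state of an SIRS epidemic. We ask whether this feedback is needed when agents use perturbed best responses. Our main assumption is that the extra cost of a safer strategy is a continuously differentiable, nonincreasing function of prevalence. For a homogeneous population, we prove that the optimal constant reward makes the optimal equilibrium globally asymptotically stable, for every admissible noise law and all epidemic parameters. The monotonicity assumption cannot be dropped. Our main theorem extends the result to any number of groups with different costs, noise laws and revision rates, under any one of three conditions:

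- every group revises at least $5\mathcal R$ times per immunity period, where $\mathcal R$ is the reproduction number of the riskiest strategy;
- the revision rates lie within an explicit factor of one another;
- the safest strategy at most halves transmission.

We also show that a stricter reward in force at an endemic equilibrium can be withdrawn on a slow preset schedule with no overshoot in prevalence.

## I. Introduction

Park, Certorio, Martins and La [1] recently designed rewards that steer noisy decision makers to the endemic equilibrium with the least prevalence a given budget can sustain. Their payoff mechanism measures the infectious fraction, the recovered fraction and the transmission rate at all times. It also offsets exactly every change that prevalence causes in the agents' intrinsic costs. Here we ask what happens if the planner announces the optimal stationary reward once and then does nothing.

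The difficulty is that the agents' own reaction to prevalence is then left in place. It closes a nonlinear feedback loop with a lag, and the gain of that loop is unbounded as the noise vanishes. If groups revise at different rates, the loop contains several lags. If their costs react differently to prevalence, no common reward can cancel it.

We show that, under the conditions stated below, the loop settles by itself. The proof assigns a storage function to each group and each level of prevalence, and then integrates over the levels.

### A. Evolutionary Dynamics With Several Groups

There are $n\ge2$ strategies, with transmission rates $\vec\beta=(\beta_1,\dots,\beta_n)$, where $0<\beta_1<\dots<\beta_n$. The population consists of $m\ge1$ groups with masses $\pi_k>0$ summing to one. Group $k$ has a revision rate $a_k>0$, a cost function $c^k:[0,1]\to\mathbb R^n$, and a noise vector $v^k$ with a positive density on $\mathbb R^n$. Its *Perturbed Best Response (PBR)* rule is

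$$C_i^k(p)=\mathbb P\Big(p_i+v_i^k\ge\max_j\,(p_j+v_j^k)\Big).$$

As in [1], [6], we consider *admissible* noise laws. For these, $C^k$ is continuously differentiable, and its Jacobian is symmetric and positive definite on $\{\xi:\mathbf 1'\xi=0\}$. The logit rule is an example.

All groups are offered the same reward $r(t)\in\mathbb R^n_{\ge0}$. The strategy distribution $x^k$ of group $k$ lies in the standard simplex $\mathbb X$ and obeys

$$\dot x^k=a_k\big(C^k(r-c^k(I))-x^k\big). \tag{EDM}$$

The population state is $x=\sum_k\pi_kx^k$, and the transmission rate is $\mathcal B=\vec\beta'x$. The model of [1] is the case $m=1$, $a_1=1$.

### B. Epidemic Model and Intrinsic Costs

The infectious, recovered and susceptible fractions $I$, $R$ and $S=1-I-R$ satisfy

$$\dot I=(\mathcal BS-\sigma)I,\qquad \dot R=\gamma I-\omega R. \tag{SIRS}$$

Here $\sigma=\gamma+\theta$ and $\omega=\psi+\theta>0$, where $\gamma>0$ is the recovery rate, $\psi\ge0$ is the rate of immunity loss and $\theta\ge0$ is the birth rate. We write $\eta=\omega/(\omega+\gamma)$. The state space is given by $I\in(0,1]$, $R\in[0,1-I]$ and $x^k\in\mathbb X$. It is forward invariant, and "global" always refers to it.

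The costs are continuously differentiable, and safer strategies cost more: $c_i^k>c_{i+1}^k$.

**Assumption 1.** For all $k$ and all $i<n$, the premium $c^k_i(I)-c^k_{i+1}(I)$ is nonincreasing in $I$.

Thus a rise in prevalence never makes a riskier strategy relatively more attractive. This assumption is not made in [1], but all the examples there satisfy it.

### C. Problem Formulation and Paper Structure

Let $\bar x(r,I)=\sum_k\pi_kC^k(r-c^k(I))$.

**Definition 1.** Given a budget $c^*>0$, let $(\beta^*,r^*,I^*)$ minimize $\beta$ over $\beta>\sigma$, $r\in\mathbb R^n_{\ge0}$ and $I\in[0,1]$, subject to

$$r'\bar x(r,I)\le c^*,\qquad \beta=\vec\beta'\bar x(r,I),\qquad I=\eta(1-\sigma/\beta).$$

Set $R^*=\gamma I^*/\omega$. As in [1], we assume that a minimizer exists.

**Main Problem:** Determine whether the constant reward $r(t)\equiv r^*$ achieves, from every initial state, the two goals of [1]:

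$$\lim_{t\to\infty}(I,R,\mathcal B)(t)=(I^*,R^*,\beta^*), \tag{P1}$$

$$\limsup_{t\to\infty}r'(t)x(t)\le c^*. \tag{P2}$$

**Paper Structure:** Earlier work is reviewed in §II. The results are stated in §III and applied to two examples in §IV. Open questions are in §V, and the proofs are in the Appendix.

## II. Motivation and Comparison With Earlier Work

Epidemic population games were introduced in [2]. They were extended to disease deaths, two populations and general coupled systems in [3]–[5]. All these designs use feedback, and without noise there is a clear reason for it. At the optimal reward of [2], agents are indifferent among the strategies in use, so a constant reward cannot select the right mixture. Noise removes this indifference. With constant costs our question would then be easy, because $x$ would converge regardless of the epidemic. The question becomes substantial through the combination of noise and prevalence-dependent costs in [1].

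Lagged reactions to prevalence have been studied outside game theory. The closest work is that of d'Onofrio and Manfredi [7], whose SIR model has a contact rate that depends on one index of past prevalence. They obtain global stability when there is no lag and local stability for exponentially fading memory, and they find oscillations for other memory kernels. For $m=1$ and $\psi=0$, our equation (1) below gives their exponential-memory model with an affine contact function. Global stability under additional restrictions is proved in [8], [9].

The plateau analysis in [10] and the outbreak model in [11] hold the susceptible fraction fixed on the time scale of the behavioral loop. Maitra, Paarporn and Eksin [12] study local stability for an SIS model with logit learning. Guan, Kopfová and Rachinskii [13] treat heterogeneous responses governed by hysteresis. We know of no earlier global result that combines several response rates, responses of arbitrary steepness, and the depletion and replenishment of susceptibles.

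Our proofs borrow several ideas. Building a Lyapunov function from velocities is Krasovskii's method, which also underlies $\delta$-passivity [14]. Exploiting the orientation of the loop traced by a monotone lagged response is in the spirit of [15], [16]. Storage functions given by the area to an equilibrium curve appear in the theory of hysteresis [17]. Proposition 3 uses the standard analysis of slowly varying systems [18, §9.6]. The main new ingredient is the choice of weights that lets the storage functions of different groups be added, even though all groups act through the product $\mathcal BS$.

## III. A Solution to Main Problem

Fix a constant reward $r$, and define

$$\mathcal B_k=\pi_k\vec\beta'x^k,\qquad f_k(I)=\pi_k\vec\beta'C^k(r-c^k(I)),\qquad f=\sum_kf_k .$$

Both $\mathcal B_k$ and $f_k$ take values in $[\pi_k\beta_1,\pi_k\beta_n]$, and (EDM) gives

$$\dot{\mathcal B}_k=a_k\big(f_k(I)-\mathcal B_k\big),\qquad \mathcal B=\sum_k\mathcal B_k. \tag{1}$$

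**Lemma 1.** If $d_1\ge\dots\ge d_n$, then $\vec\beta'DC^k(p)\,d\le0$, with strict inequality unless all entries of $d$ are equal. In particular, under Assumption 1 each $f_k$ is nonincreasing.

The proof is in Appendix A.

### A. Convergence Under a Constant Reward

We begin with the facts that require no condition on the revision rates.

**Proposition 1.** Let Assumption 1 hold and let $r$ be constant.

1. If $f(0)\le\sigma$, then $I(t)\to0$ from every initial state.
2. If $f(0)>\sigma$, there is exactly one endemic equilibrium, and it is locally exponentially stable.
3. There is no periodic solution for which $I$ increases strictly during one interval of the period and decreases strictly during the rest.

Our main result is global.

**Theorem 1.** Let Assumption 1 hold, and let $r$ be a constant reward with $f(0)>\sigma$. Suppose that at least one of the following conditions holds:

$$\min_ka_k\ge5\,\omega\,\beta_n/\sigma, \tag{C1}$$

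$$\min_ka_k\ge(1-\beta_1/\beta_n)\max_ka_k, \tag{C2}$$

$$\beta_n\le2\beta_1. \tag{C3}$$

Then the endemic equilibrium of (EDM) and (SIRS) is globally asymptotically stable, and every solution converges to it exponentially.

The proofs are in Appendices C and D. The three conditions do not involve the number of groups, their masses, their noise laws or the steepness of their costs.

Since $f(0)\ge f(I^*)=\beta^*>\sigma$ when $r=r^*$, we obtain the following answer to the Main Problem.

**Corollary 1.** Under Assumption 1 and any one of (C1)–(C3), the constant reward $r^*$ achieves (P1) and (P2) from every initial state. If all groups revise at the same rate, and in particular if $m=1$, Assumption 1 alone suffices.

**Remark 1.** The planner still needs the model to compute $r^*$, but takes no measurements afterwards. The hypothesis $\mathcal B(t)\ge\mathcal B_{\min}>\sigma$ of [1, Theorem 1] is not needed. The instantaneous cost always lies in $[0,\max_ir^*_i]$. Because convergence is exponential, the total spending in excess of the budget is finite.

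### B. Necessity of the Cost Assumption

**Proposition 2.** Let $m=1$, and let $\vec\beta$ and a cost function violating Assumption 1 be given. Then there are epidemic parameters, a logit rule and a constant reward for which at least two endemic equilibria exist. If $n=2$, this reward can be chosen to be the unique optimal reward $r^*$ for some budget, so that (P1) fails.

The proof is in Appendix E. For one group and two strategies we therefore have an equivalence. The optimal constant reward achieves (P1) and (P2) for all noise laws, epidemic parameters and budgets covered by Definition 1 if and only if Assumption 1 holds.

### C. Anytime Bound

A second purpose of feedback in [1] is to limit the peak of $I$ when the planner changes the reward in force at an endemic equilibrium. The anytime bound obtained there is strictly larger than $I^*$. Corollary 1 gives no bound on the peak. However, when a stricter reward is being withdrawn, a preset schedule attains the best possible bound.

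**Proposition 3.** Let Assumption 1 hold, with arbitrary revision rates. Suppose that the initial state is the endemic equilibrium of a reward $r^o\in\mathbb R^n_{\ge0}$, and that $d=r^o-r^*$ satisfies $d_1\ge\dots\ge d_n$ and $d_1>d_n$. Then, for all sufficiently small $\varepsilon>0$, the schedule

$$r(t)=r^*+e^{-\varepsilon t}d$$

achieves (P1) and (P2), and $I(t)<I^*$ for all $t\ge0$.

The proof is in Appendix F. For $n=2$, the hypothesis on $d$ is equivalent to $I(0)<I^*$. The price of avoiding overshoot is that the old reward is withdrawn slowly.

## IV. Examples

**Example 1.** The parameters in [1, Example 2] are $\gamma=\sigma=0.1$, $\omega=0.005$, $\vec\beta=(0.15,0.19)$, $c(I)=(0.2038-0.2I,\,0)$ and $c^*=0.15$, with a logit rule of unit noise intensity. The optimum reported there is $r^*\approx(0.287,0)$, with $\beta^*\approx0.1691$. By Corollary 1, posting $r^*$ is enough to reach it.

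Condition (C3) also holds. The population may therefore be split into groups with any admissible noise laws, any costs satisfying Assumption 1 and any revision rates. The reward $r^*$ computed for that population still achieves (P1) and (P2).

**Example 2.** Keep $\gamma$, $\sigma$ and $\omega$, but let $\beta_1=0.03$ and $\beta_n=0.3$. Now (C3) fails, and (C2) requires nearly equal rates. Condition (C1) reads $a_k\ge0.075$ per day. It covers every mixture of groups whose mean times between revisions are at most 13 days.

## V. Conclusions and Open Problems

When the premium for safety does not rise with prevalence, a homogeneous PBR population needs no feedback to reach the optimal endemic equilibrium. The same holds for heterogeneous populations under any one of (C1)–(C3).

We have not settled global convergence when all three conditions fail. In that case, Proposition 1 rules out local instability, multiple endemic equilibria and periodic waves with a single peak, but not more complicated attractors. An explicit admissible speed $\varepsilon$ in Proposition 3 also remains to be found.

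## Appendix

### A. Proof of Lemma 1

For $i\ne j$, put $w_{ij}=-\partial C_i^k/\partial p_j$. This is nonnegative, because raising $p_j$ shrinks the event that $i$ is chosen. The Jacobian is symmetric and annihilates $\mathbf 1$, so

$$\vec\beta'DC^kd=\sum_{i<j}w_{ij}(\beta_i-\beta_j)(d_i-d_j)\le0 .$$

If $d$ is not constant, then $d'DC^kd=\sum_{i<j}w_{ij}(d_i-d_j)^2>0$, so some term in the display is negative. For the last statement, take $d=-\partial_Ic^k(I)$. ∎

### B. Three Auxiliary Lemmas

We use the notation

$$g=\frac{\dot I}{I}=\mathcal BS-\sigma,\qquad J=\frac{\omega R}{\gamma},\qquad \Lambda=\omega R+\theta I,\qquad \underline a=\min_ka_k,$$

and $y_+=\max\{y,0\}$. Since $\theta\le\omega$, we have $0\le\Lambda\le\omega$. Also,

$$\dot R=\gamma(I-J),\qquad \dot S=-gI-\dot R=\Lambda-\mathcal BSI. \tag{2}$$

In this subsection Assumption 1 holds, $r$ is constant, $f(0)>\sigma$, and one solution is fixed.

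**Lemma 2.** There are $\delta>0$ and $t_0$ such that $I$, $J$, $S$ and $1-J-R$ all lie in $[\delta,1]$ for $t\ge t_0$.

*Proof.* Choose $\epsilon>0$ small and $T$ large so that

$$f(\epsilon)\,(1-e^{-\underline aT})\,(1-\epsilon/\eta-e^{-\omega T})>\sigma .$$

Suppose that $I\le\epsilon$ on $[t-T,t]$. Then $\mathcal B(t)\ge f(\epsilon)(1-e^{-\underline aT})$ by (1), and $R(t)\le e^{-\omega T}+\gamma\epsilon/\omega$. Hence $\dot I(t)>0$. Since $\dot I\ge-\sigma I$ at all times, it follows that $I\ge\min\{I(0),\epsilon\}e^{-\sigma T}$.

Write $\tilde S=1-J-R$. The remaining lower bounds follow in turn from

$$\dot J=\omega(I-J),\qquad \dot S\ge\gamma J-\beta_nS,\qquad \dot{\tilde S}=(\gamma+\omega)(S-\tilde S).$$

Finally, $\tilde S>0$ implies $J<1$. ∎

From now on $t\ge t_0$. For a level $\ell\in[\delta,1]$, put $z_k(\ell,t)=\mathcal B_k(t)-f_k(\ell)$. By (1),

$$\partial_tz_k=-a_kz_k+a_k\big(f_k(I)-f_k(\ell)\big). \tag{3}$$

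Call $(\ell,t)$ *active for $k$* if $z_k(\ell,t)\,(I(t)-\ell)>0$. Since $f_k$ is nonincreasing, (3) gives

$$\partial_tz_k/z_k\le-a_k\quad\text{at active points.} \tag{4}$$

**Lemma 3.** Let $A_k(\ell,t)\ge0$ be bounded Lipschitz weights such that $\partial_t(A_k|z_k|)\le0$ at almost every point that is active for $k$. By (4), this holds whenever $\partial_tA_k\le a_kA_k$. Define

$$W(t)=\sum_k\left[\int_\delta^{I(t)}A_k\,(z_k)_+\frac{d\ell}{\ell}+\int_{I(t)}^1A_k\,(-z_k)_+\frac{d\ell}{\ell}\right].$$

Then $W$ is bounded and Lipschitz, and for almost every $t$,

$$\dot W\le g\sum_kA_k(I,t)\,z_k(I,t).$$

*Proof.* The integrands are bounded and Lipschitz. For almost every $t$, their time derivatives exist for almost every $\ell$, so Leibniz's rule applies by dominated convergence. The moving endpoints contribute $g\sum_kA_k[(z_k)_+-(-z_k)_+]$ at $\ell=I$, which is the stated bound.

It remains to check the time derivatives under the integrals. At active points they are nonpositive by hypothesis. At any other point with $\ell\ne I(t)$, the integrand is a nonnegative function of time that vanishes there. Its derivative is therefore zero whenever it exists. ∎

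**Lemma 4.** There is a function $V_0$ of the state, bounded and Lipschitz along the solution for $t\ge t_0$, such that almost everywhere

$$\dot V_0\le g\,\frac{\dot{\mathcal B}}{\mathcal B}-\frac\omega\gamma\dot R^2. \tag{5}$$

*Proof.* Let $h(\ell,R)=(\omega R+\theta\ell)/(1-\ell-R)$. By (2), $\dot S/S=h(I,R)-\mathcal BI$, so

$$\frac d{dt}\big[\mathcal BS-\sigma\ln(\mathcal BS)\big]=g\Big(\frac{\dot{\mathcal B}}{\mathcal B}+h(I,R)-\mathcal BI\Big).$$

Let $W_0$ be given by Lemma 3 with $A_k=\ell$. Then

$$\frac d{dt}\Big[W_0+\int_\delta^If(\ell)\,d\ell\Big]\le gI\big(\mathcal B-f(I)\big)+gIf(I)=g\mathcal BI .$$

Next, define

$$U_0=-\int_J^Ih(\ell,R)\frac{d\ell}\ell-\int_\delta^Jh\Big(\ell,\frac{\gamma\ell}\omega\Big)\frac{d\ell}\ell .$$

By Lemma 2, all denominators in these integrals are at least $\delta$. On differentiating, the two terms containing $\dot J$ cancel, and

$$\dot U_0=-g\,h(I,R)-\dot R\int_J^I\partial_Rh(\ell,R)\frac{d\ell}\ell\le-g\,h(I,R)-\frac\omega\gamma\dot R^2 .$$

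The inequality uses $\partial_Rh\ge\omega$, $\ell\le1$ and $\dot R=\gamma(I-J)$. Let $V_0$ be the sum of the three functions just differentiated. ∎

### C. Proof of Proposition 1

***Part 1. Extinction.*** If $f(0)\le\sigma$, then (1) gives $\mathcal B\le\sigma+\beta_ne^{-\underline at}$. The function $\ln I+(\beta_n/\underline a)e^{-\underline at}$ therefore has derivative at most $-\sigma I$. If its limit were finite, $I$ would have a positive limit, which contradicts this bound on the derivative. Hence $I\to0$.

***Part 2. Uniqueness and local stability.*** Endemic equilibria correspond to the roots in $(0,\eta)$ of

$$f(I)(1-I/\eta)=\sigma. \tag{6}$$

On $[0,\eta]$ the left side decreases strictly from $f(0)$ to $0$, so there is exactly one root $\bar I$. Let $\bar S$ and $\bar\beta$ be the corresponding values of $S$ and $\mathcal B$.

Suppose that the linearization has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$. The equations for $R$ and $x^k$ express all components of an eigenvector as multiples of its $I$-component, which is therefore nonzero. The equation for $I$ then gives

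$$\lambda+\bar\beta\bar I+\frac{\gamma\bar\beta\bar I}{\lambda+\omega}+\bar S\bar I\sum_k\frac{a_k\,|\partial_If_k(\bar I)|}{\lambda+a_k}=0 .$$

The left side has positive real part, a contradiction.

***Part 3. No waves with a single peak.*** Suppose that such a solution exists, with period $T$. By Part 1, $f(0)>\sigma$. Fix a level $\ell$ strictly between the extremes of $I$. Let $I$ cross it upward at time $t_u$ and next downward at $t_d=t_u+\tau$. Superscripts $u$ and $d$ denote values at these times. By (3) and periodicity,

$$z_k^d\le e^{-a_k\tau}z_k^u,\qquad z_k^u\ge e^{-a_k(T-\tau)}z_k^d .$$

These inequalities imply $z_k^d\le z_k^u$. Indeed, the first suffices if $z_k^u\ge0$. Otherwise it gives $z_k^d<0$, and the second applies.

Let $\lambda=-(\dot{\mathcal B}/\mathcal B)^u$, and put

$$\phi_k=\lambda f_k(\ell)-(a_k-\lambda)z_k=a_kf_k(\ell)+(\lambda-a_k)\mathcal B_k .$$

At both crossings $\sum_k\phi_k=\dot{\mathcal B}+\lambda\mathcal B$, so $\sum_k\phi_k^u=0$. We claim that $\sum_k\phi_k^d\ge0$.

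If $\lambda\le0$, then $\phi_k^d\ge\phi_k^u$ for every $k$. If $\lambda>0$, then $\phi_k^d\ge e^{-\lambda\tau}\phi_k^u$ for every $k$, as follows.

- For $a_k\le\lambda$, use the second form of $\phi_k$ and $\mathcal B_k^d\ge e^{-a_k\tau}\mathcal B_k^u\ge e^{-\lambda\tau}\mathcal B_k^u$.
- For $a_k>\lambda$, use the first form and $z_k^d\le\min\{z_k^u,\,e^{-a_k\tau}z_k^u\}\le e^{-\lambda\tau}z_k^u$.

This proves the claim, which says that $(\dot{\mathcal B}/\mathcal B)^d\ge(\dot{\mathcal B}/\mathcal B)^u$. Consequently,

$$\int_0^Tg\,\frac{\dot{\mathcal B}}{\mathcal B}\,dt=\int_{\min I}^{\max I}\Big[\Big(\frac{\dot{\mathcal B}}{\mathcal B}\Big)^u-\Big(\frac{\dot{\mathcal B}}{\mathcal B}\Big)^d\Big]\frac{d\ell}\ell\le0 .$$

Integrating (5) over a period gives $\dot R\equiv0$. Then $I$ is constant, a contradiction. ∎

### D. Proof of Theorem 1

Fix a solution. Under each of the three conditions we construct a bounded Lipschitz function $V(t)$, for $t\ge t_0$, such that

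$$\dot V\le-b\dot R^2\quad\text{almost everywhere, for some }b>0. \tag{7}$$

Part 4 then deduces the theorem from (7).

***Part 1. Condition (C1).*** Since $\beta_n\ge f(0)>\sigma$, we have $a_k\ge5\omega$. Define

$$A_k^0(\ell,t)=a_kS(t)+\gamma\ell-\omega R(t),$$

so that $A_k^0(I,t)=a_kS+\dot R$. From $\dot g=S\dot{\mathcal B}+\mathcal B\dot S$, (1) and (2), we obtain

$$\frac d{dt}\frac{g^2}2=-g\sum_kA_k^0(I,t)\,z_k(I,t)-gf(I)\dot R-\mathcal BIg^2. \tag{8}$$

We treat the three terms on the right in order.

*First term.* The weights $A_k^0$ may be negative, so we truncate them from below. Set

$$\nu=\min\{\tfrac65\omega,\ \gamma+\tfrac65\theta\},\qquad \chi=\tfrac65\omega R+\nu(1-R),\qquad A_k=\max\{A_k^0,\chi\}.$$

Since $\nu\ge\frac65\theta$ and $1-R\ge I$, we have $\chi\ge\frac65\Lambda$. Since $\dot S\le\Lambda$ and $-\dot R\le\Lambda$,

$$\partial_tA_k^0=a_k\dot S-\omega\dot R\le(a_k+\omega)\Lambda\le\tfrac65a_k\Lambda\le a_k\chi .$$

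Also $\dot\chi=(\frac65\omega-\nu)\dot R$, which vanishes if $\nu=\frac65\omega$. Otherwise $\nu\ge\gamma$, so $\dot R\le\gamma I\le\chi$ and $\dot\chi\le\frac65\omega\chi\le a_k\chi$. In all cases $\partial_tA_k\le a_k\chi\le a_kA_k$ almost everywhere. Lemma 3 therefore provides a function $W$ for the weights $A_k$.

To bound the truncation error, let $s=\beta_nS/\sigma$. At $\ell=I$,

$$\chi-A_k^0=\tfrac{11}5\omega R+(\nu-\gamma)I-(a_k-\nu)S\le\Lambda\big(\tfrac{11}5-\tfrac{19}5s\big).$$

Here we used $\nu-\gamma\le\frac65\theta$ and

$$(a_k-\nu)S\ge\omega\big(5\beta_n/\sigma-\tfrac65\big)S\ge\tfrac{19}5\omega s\ge\tfrac{19}5\Lambda s .$$

Thus $A_k(I,t)\ne A_k^0(I,t)$ only if $s<1$, and in that case $|g|\le\sigma$. Since $\sum_k|z_k|\le\beta_n$,

$$\dot W\le g\sum_kA_k^0(I,t)\,z_k(I,t)+\sigma\beta_n\Lambda\big(\tfrac{11}5-\tfrac{19}5s\big)_+. \tag{9}$$

*Second term.* Let $U=\int_J^If(\ell)(\gamma\ell-\omega R)\,d\ell/\ell$. The integrand vanishes at $\ell=J$, so

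$$\dot U=gf(I)\dot R-\omega\dot R\int_J^If(\ell)\frac{d\ell}\ell\le gf(I)\dot R-\frac{\omega\beta_1}\gamma\dot R^2. \tag{10}$$

*Third term.* This term is dissipative, and we use it to absorb the error in (9). Let $K=\int_S^1(\sigma-\beta_ny)_+^2\,dy/y$. By (2) and the bound $(\sigma-\beta_nS)_+\le|g|$,

$$\dot K=(\sigma-\beta_nS)_+^2\Big(\mathcal BI-\frac\Lambda S\Big)\le\mathcal BIg^2-\sigma\beta_n\Lambda\frac{(1-s)_+^2}s. \tag{11}$$

For $s\ge1$ the error in (9) vanishes. For $0<s<1$,

$$\frac{(1-s)^2}s-\Big(\frac{11}5-\frac{19}5s\Big)=\frac1s+\frac{24}5s-\frac{21}5\ge2\sqrt{\frac{24}5}-\frac{21}5>0 .$$

Adding (8)–(11) shows that $V=g^2/2+W+U+K$ satisfies (7).

***Part 2. Condition (C2).*** We have $f_k\ge\pi_k\beta_1\ge(\beta_1/\beta_n)\mathcal B_k$. By (1) and (C2),

$$-\dot{\mathcal B}/\mathcal B\le(1-\beta_1/\beta_n)\max_ka_k\le\underline a .$$

Hence the weights $A_k=a_k/\mathcal B(t)$ satisfy $\partial_tA_k\le a_kA_k$. Lemma 3 gives $\dot W\le-g\dot{\mathcal B}/\mathcal B$. By (5), $V=V_0+W$ satisfies (7).

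***Part 3. Condition (C3).*** Order the groups so that $a_1\le\dots\le a_m$. For $0\le k\le m$, put

$$T_k=\sum_{j\le k}\mathcal B_j+\sum_{j>k}f_j(\ell),\qquad P_k=\sum_{j\le k}a_jz_j .$$

Then $\beta_1\le T_k\le2\beta_1$. For $k\ge1$ we have $T_k-T_{k-1}=z_k$, and we define

$$N_k=a_kT_{k-1}-P_{k-1}=\sum_{j<k}\big[(a_k-a_j)\mathcal B_j+a_jf_j(\ell)\big]+a_k\sum_{j\ge k}f_j(\ell).$$

Note that $N_k\ge a_k\beta_1$. Take the weights $A_k=N_k/(T_{k-1}T_k)$. They satisfy

$$A_kz_k=\frac{P_k}{T_k}-\frac{P_{k-1}}{T_{k-1}} .$$

The sum over $k$ telescopes to $P_m/T_m$, which equals $-\dot{\mathcal B}/\mathcal B$ at $\ell=I$.

It remains to verify the hypothesis of Lemma 3. At a point that is active for $k$,

$$T_k\,\partial_t\ln(A_k|z_k|)=T_{k-1}\frac{\partial_tz_k}{z_k}-\sum_{j<k}\Gamma_j\dot{\mathcal B}_j,\qquad \Gamma_j=1+\frac{T_k}{T_{k-1}}-\frac{(a_k-a_j)T_k}{N_k}.$$

The bounds on $T_{k-1}$, $T_k$ and $N_k$ give

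$$0\le1-\frac{T_k}{2\beta_1}\le\Gamma_j\le1+\frac{2\beta_1}{T_{k-1}} .$$

For $j<k$ we have $-\dot{\mathcal B}_j\le a_k(\mathcal B_j-\pi_j\beta_1)$. These upper bounds are nonnegative, and their sum is at most $a_k(T_{k-1}-\beta_1)$. Using (4),

$$T_k\,\partial_t\ln(A_k|z_k|)\le a_k\Big[-T_{k-1}+(T_{k-1}-\beta_1)\Big(1+\frac{2\beta_1}{T_{k-1}}\Big)\Big]=a_k\beta_1\Big(1-\frac{2\beta_1}{T_{k-1}}\Big)\le0 .$$

Lemma 3 gives $\dot W\le-g\dot{\mathcal B}/\mathcal B$, and again $V=V_0+W$ satisfies (7).

***Part 4. Convergence.*** By (7), $\dot R$ is square integrable. It is also uniformly continuous, so $\dot R\to0$ by Barbalat's lemma.

The limit set of the solution is compact and invariant, and $I\ge\delta$ on it. Along any complete trajectory in this set, $\dot R=0$, so $R$ and $I=\omega R/\gamma$ are constant. Each $x^k$ is then a bounded solution on $\mathbb R$ of a stable linear equation with constant input. Hence $x^k=C^k(r-c^k(I))$.

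The limit set thus consists of endemic equilibria. By Proposition 1 there is only one, and it is locally exponentially stable. ∎

### E. Proof of Proposition 2

Choose $i$ and $I_0\in(0,1)$ such that $\Delta=c_i-c_{i+1}$ has a positive derivative at $I_0$. Let $\beta_0=(\beta_i+\beta_{i+1})/2$. For small $\varepsilon>0$, set

$$\eta=I_0+\varepsilon,\qquad \theta=0,\qquad \gamma=\sigma=\beta_0\varepsilon/\eta,\qquad \omega=\gamma\eta/(1-\eta).$$

Then $\sigma/(1-I_0/\eta)=\beta_0$. Choose $I_-<I_0<I_+$ in $(0,\eta)$ so close to $I_0$ that

$$\Delta(I_-)<\Delta(I_0)<\Delta(I_+),\qquad \beta_i<\frac{\sigma}{1-I_\pm/\eta}<\beta_{i+1}.$$

Let $r_j=M+c_j(I_0)$ for $j\in\{i,i+1\}$, and $r_j=0$ otherwise. For large $M$, the unique best strategy is $i$ at prevalence $I_-$ and $i+1$ at prevalence $I_+$. As the logit noise vanishes, $f(I_-)\to\beta_i$ and $f(I_+)\to\beta_{i+1}$.

For small noise, $f(I)(1-I/\eta)-\sigma$ is therefore negative at $I_-$, positive at $I_+$ and negative at $\eta$. Hence (6) has at least two roots, one of them larger than $I_0$.

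Now let $n=2$. The reward $r=(\Delta(I_0),0)$ induces the same choices as the one above. It sustains an equilibrium with prevalence $I_0$ and equal shares, at cost $c^*:=\Delta(I_0)/2$.

An endemic equilibrium in which strategy 1 has share $\xi$ has prevalence

$$I(\xi)=\eta-\frac{\varepsilon\beta_0}{\xi\beta_1+(1-\xi)\beta_2}.$$

Since $\min\Delta>0$ and $dI/d\xi=O(\varepsilon)$, the function $\xi\Delta(I(\xi))$ is strictly increasing for small $\varepsilon$. Under a logit rule, a share $\xi>1/2$ requires $r_1-r_2>\Delta(I(\xi))$, so it costs more than $c^*$. The share $1/2$ requires $r_1-r_2=\Delta(I_0)$ and costs $c^*+r_2$.

Thus $r$ is the unique optimal reward and $I^*=I_0$. The solution that starts at the equilibrium with larger prevalence violates (P1). ∎

### F. Proof of Proposition 3

For $q\in[0,1]$, let $f(I;q)$ be the function $f$ for the reward $r^*+qd$. Lemma 1 gives $\partial_qf<0$, so $f(0;q)\ge f(0;1)>\sigma$. By the implicit function theorem applied to (6), the endemic equilibrium $\bar\zeta(q)$ is continuously differentiable in $q$. Its prevalence $\bar I(q)$ has a negative derivative, so for some $b>0$,

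$$\bar I(q)\le I^*-bq,\qquad q\in[0,1]. \tag{12}$$

The Jacobians $M(q)$ at these equilibria are continuous in $q$, and they are Hurwitz by Appendix C, Part 2. Solve $M'P+PM=-2\,\mathrm{Id}$ and approximate the solution uniformly by a smooth function of $q$. This gives a smooth family $P(q)\succ0$ with $M'P+PM\preceq-\mathrm{Id}$.

Let $q(t)=e^{-\varepsilon t}$, let $\zeta(t)$ be the state, and put $\xi=\zeta-\bar\zeta(q)$. Then $\xi(0)=0$ and, uniformly in $q$,

$$\dot\xi=M(q)\xi+o(|\xi|)+\varepsilon q\,\partial_q\bar\zeta(q).$$

Let $\rho=(\xi'P(q)\xi)^{1/2}$. There are constants $\alpha,L,\rho_0>0$, independent of $\varepsilon$, such that for all small $\varepsilon$,

$$\dot\rho\le-2\alpha\rho+L\varepsilon q\quad\text{whenever }0<\rho\le\rho_0 .$$

If also $\varepsilon\le\alpha$ and $L\varepsilon/\alpha<\rho_0$, comparison gives $\rho(t)\le L\varepsilon q(t)/\alpha$ for all $t\ge0$.

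Hence $\zeta(t)\to\bar\zeta(0)$, which proves (P1) and (P2). Moreover, $|I-\bar I(q)|\le L_1\varepsilon q$ for a constant $L_1$ independent of $\varepsilon$. For $\varepsilon<b/L_1$, (12) gives

$$I(t)\le I^*-(b-L_1\varepsilon)e^{-\varepsilon t}<I^*\qquad\text{for all }t\ge0 .$$

∎
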